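# The Price of Growth in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who queries a dataset while it is still being collected uses its oldest points more often than its newest. Marchant and Rubinstein gave generalization guarantees for this setting, which weaken as the ratio of final to initial data size increases. We show that some loss is unavoidable, and we compute it. To each query schedule we attach a number $H$, its *load*. Adaptive statistical queries can be answered with error $1/2-\eta$ when $H\le(2-o(1))\ln(1/\eta)$, and no mechanism can answer them when $H\ge(2+o(1))\ln(1/\eta)$. Relative to static data, the loss in the number of queries is an explicit function of the growth ratio. It increases from 1 to 4, the constant in Hardy's inequality. At small error, the same load determines the best possible mechanism under zero-concentrated differential privacy, including the leading constant. For evenly spread queries on a dataset that triples in size, reweighting the Gaussian mechanism allows 42% more queries at the same noise and worst-case privacy level, and this is asymptotically optimal.

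## 1 Introduction

Choosing each analysis in light of earlier results can cause overfitting. For a dataset of fixed size $n$, the extent of the problem is well understood. About $n^2$ adaptive statistical queries can be answered with constant error [2–4], and in high dimension no mechanism can answer more [5, 6]. The dependence on the error is now also known up to logarithmic factors [7].

Marchant and Rubinstein [1] consider a dataset that grows from $n_0$ to $n$ points during the analysis. They prove transfer theorems from differential privacy to generalization and apply them to the Gaussian mechanism. Their guarantees have the static rate when the growth ratio $G=n/n_0$ is fixed, and they deteriorate as $G$ increases.

These results do not say whether growth costs anything. The static lower bound limits the number of queries asked by round $t$ to $O(t^2)$. In the other direction, one can restart a static mechanism on fresh data whenever the dataset doubles, in the spirit of [8]. Rates alone therefore cannot settle the question. We need bounds that agree in their leading constants.

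We obtain such bounds by tracking how a schedule distributes its queries over the data. Suppose each query is assigned a probability vector on the points that precede it, and each point is charged the sum of its squared weights. The *load* $H$ is the smallest achievable maximum charge. Our main result is a sharp threshold: as $\eta\to0$, error $1/2-\eta$ is achievable precisely up to $H\sim2\ln(1/\eta)$. Error $1/2$ requires no data, so this is the threshold for nontrivial accuracy. The lower bound applies to all mechanisms, whether or not they are private or efficient.

We then compute $H$. If the analyst may ask $ct^2$ queries by round $t$, the largest sustainable $c$ is smaller than its static value by a factor $h(G)$, where $h(3)\approx2.14$ and $h(G)\uparrow4$. No schedule loses more than a factor of 4. In this limit, $t$ points of growing data are worth $t/2$ points of static data. To our knowledge, this is the first separation between the two settings that holds for every mechanism.

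Finally, we consider small errors under zero-concentrated differential privacy (zCDP), the accounting used in [1]. Every such mechanism is asymptotically matched by a weighted Gaussian mechanism, simultaneously in the privacy of each point and the noise in each answer. This determines how much can be gained by replacing the mechanism of [1].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\operatorname{clip}_I$ for projection onto an interval $I$. Logarithms are natural.

### 2.1 Formulating Adaptive Data Analysis (ADA) under a Schedule

**Dataset and queries.** We use the model of [1]. Points $X_1,\dots,X_n$ are drawn i.i.d. from an unknown distribution $\mathcal P$ on a finite domain $\mathcal X$. In round $t\ge n_0$ the mechanism holds $X_1,\dots,X_t$. The analyst adaptively submits statistical queries $q_j:\mathcal X\to[0,1]$. Each receives an immediate estimate $R_j\in[0,1]$ of $q_j(\mathcal P)=\mathbb E_{X\sim\mathcal P}\,q_j(X)$. Mechanisms may be randomized and may keep state.

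**Schedule.** A *schedule* $\mathbf t$ is a sequence of integers $n_0\le t_1\le\dots\le t_k\le n$. An analyst *obeys* it by asking at most $k$ queries, the $j$-th no earlier than round $t_j$. Equivalently, the analyst asks at most $K(t)=|\{j:t_j\le t\}|$ queries by round $t$. Within this budget, the timing may be adaptive.

**Definition 2.1.** A mechanism is *$(\alpha,\beta)$-distributionally accurate* for $\mathbf t$ if
$$\Pr\big(\max_j|R_j-q_j(\mathcal P)|>\alpha\big)\le\beta$$
for every $\mathcal P$ and every analyst obeying $\mathbf t$. The schedule is *$(\alpha,\beta)$-answerable* if such a mechanism exists on every finite domain.

### 2.2 Weightings and Load

**Definition 2.2.** A *weighting* of $\mathbf t$ is an array $w_{ji}\ge0$ with $\sum_iw_{ji}=1$ for each $j$, and $w_{ji}=0$ for $i>t_j$. Its load on point $i$ is $\sum_jw_{ji}^2$. The *load* of the schedule is
$$H(\mathbf t)=\min_w\max_{i\in[n]}\sum_{j=1}^kw_{ji}^2 .$$

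For static data, $H=k/n^2$. We compare $H$ with
$$H_{\rm stat}(\mathbf t)=\max_tK(t)/t^2,$$
which is the load we would obtain by treating each prefix of the analysis as a separate static problem.

### 2.3 Privacy

Privacy is needed only in Section 4, where we use the non-uniform definitions of [1]. Let $P$ and $Q$ be the laws of the transcript, under any analyst, on any two datasets that differ only in point $i$. The interaction is *$(\epsilon,\boldsymbol\delta)$-DP* if $P(E)\le e^\epsilon Q(E)+\boldsymbol\delta(i)$ for all events $E$. It is *$\boldsymbol\rho$-zCDP* if
$$\mathbb E_Q(dP/dQ)^\lambda\le e^{\lambda(\lambda-1)\boldsymbol\rho(i)}\quad\text{for all }\lambda\ge1 .$$

## 3 A Sharp Threshold for ADA on Growing Data

We state a lower bound and a matching guarantee in terms of $H$, and then evaluate $H$. The proofs are in Appendix A.

**Theorem 3.1 (Lower bound).** *Fix $\gamma,\beta\in(0,1)$ and $G\ge1$. For every sufficiently small $\eta>0$, the following holds for all sufficiently large $n_0$ and all $n\le Gn_0$. No schedule with*
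$$H(\mathbf t)\ge(2+\gamma)\ln(1/\eta)$$
*is $(\frac12-\eta,\beta)$-answerable.*

Here $\beta$ may be arbitrarily close to 1. The attack is an interactive fingerprinting code in which each user has a *vector* of scores, with one coordinate for each phase of growth. A user is accused when this vector becomes long. If the mechanism remains accurate, the scores of the sampled users form a weighting of the schedule, and the accusation rule bounds its load.

**Theorem 3.2 (Matching mechanism).** *With the same quantifiers, every schedule with*
$$H(\mathbf t)\le(2-\gamma)\ln(1/\eta)$$
*is $(\frac12-\eta,\beta)$-answerable.*

The mechanism releases one random bit, whose bias is close to a weighted average of the query. The difficulty is that an analyst can direct the leakage at a chosen part of the data. The mechanism therefore estimates how much each point has leaked, and downweights points that have leaked more than an optimal weighting allows. These estimates are updated rarely and with noise, so the weights themselves leak a negligible amount.

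To evaluate $H$, set $h(1)=1$. For $G>1$, let $h(G)$ be the solution $h\in(1,4)$ of
$$\ln G=\int_0^{\sqrt{1-1/h}}\frac{z\,dz}{z^2-z+1/h}.\tag{1}$$
The integral increases continuously from $0$ to $\infty$ as $h$ goes from 1 to 4. Hence $h(G)$ is well defined and increases to 4.

**Lemma 3.3.** *Every schedule satisfies $H_{\rm stat}\le H\le4H_{\rm stat}$. Moreover, fix $G>1$, put $n=\lfloor Gn_0\rfloor$, and let $n_0,k\to\infty$.*

*(a) For the quadratic budget $K(t)=\lfloor ct^2\rfloor$, $n_0\le t\le n$, we have $H\sim h(G)\,c$.*

*(b) For the evenly spread budget $K(t)=\lfloor k(t-n_0)/(n-n_0)\rfloor$, we have*
$$H\sim\frac{aG^2}{2(G-1)}\cdot\frac{k}{n^2},\qquad\text{where }a\in(0,1)\text{ solves }-\ln(1-a)=Ga .$$

The general upper bound uses weights that increase linearly with arrival time. Part (a) reduces to the equation $h\phi''+\phi/u^2=0$. This is the Euler–Lagrange equation associated with Hardy's inequality $\int(\phi/u)^2\le4\int(\phi')^2$, which explains the limiting constant.

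Substituting part (a) into Theorems 3.1 and 3.2 gives the price of growth.

**Theorem 3.4 (Price of growth).** *Fix $\beta\in(0,1)$. Let $c_G(\eta)$ be the supremum of those $c$ for which the budget $\lfloor ct^2\rfloor$, $n_0\le t\le Gn_0$, is $(\frac12-\eta,\beta)$-answerable for all large $n_0$. Then, as $\eta\to0$,*
$$c_G(\eta)\sim\frac{2\ln(1/\eta)}{h(G)},\qquad\text{and consequently}\qquad\lim_{G\to\infty}\lim_{\eta\to0}\frac{c_1(\eta)}{c_G(\eta)}=4 .$$

Thus a schedule can defeat every mechanism even though each of its prefixes uses only slightly more than a quarter of the static query limit. Since $H\le4H_{\rm stat}$, staying slightly below a quarter always suffices.

## 4 Application: Gaussian Mechanism

We now turn to small errors. The proofs are in Appendix B.

### 4.1 Guarantee and Optimality

**Definition 4.1.** Given a weighting $w$ and noise levels $\sigma_j>0$, the *weighted Gaussian mechanism* computes $\hat q_j=\sum_iw_{ji}q_j(X_i)$ and returns $\operatorname{clip}_{[0,1]}(\hat q_j+\mathcal N(0,\sigma_j^2))$.

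Changing point $i$ changes $\hat q_j$ by at most $w_{ji}$. By Gaussian composition [17], applied to each point as in [1], the interaction is zCDP with parameter
$$\boldsymbol\rho_w(i)=\sum_j\frac{w_{ji}^2}{2\sigma_j^2}.$$
The mechanism of [1] takes $w_{ji}=1/t_j$ for $i\le t_j$. The transfer argument of [1, 4] extends to other weights.

**Lemma 4.2.** *Suppose an interaction is $(\epsilon,\boldsymbol\delta)$-DP, and $\max_j|R_j-\hat q_j|\le\alpha$ with probability at least $1-\beta$. Let $\Delta=\sum_i\boldsymbol\delta(i)\max_jw_{ji}$. For all $c,d>0$, the mechanism is $(\alpha+e^\epsilon-1+c\Delta+d,\ \beta/d+1/c)$-distributionally accurate.*

To leading order, changing the weights is the only way to improve the trade-off between privacy and error.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds for every schedule and every $0<\gamma\le1/C$. Let $\mathcal X=\{0,1\}^k$, and let the analyst ask $q_j(x)=x_j$ in round $t_j$. Suppose the interaction is $\boldsymbol\rho$-zCDP with $\max_i\boldsymbol\rho(i)\le\gamma$, and that*
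$$\mathbb E(R_j-q_j(\mathcal P))^2\le\sigma_j^2\le\gamma^2$$
*for all $j$ and all product distributions $\mathcal P$. Then some weighting $w$ satisfies*
$$\boldsymbol\rho_w(i)\le(1+C\sqrt\gamma)\,\boldsymbol\rho(i)\quad\text{for every }i .$$

In particular, a common error level $\sigma$ and privacy level $\rho$ require $H\le(2+o(1))\rho\sigma^2$ as $\rho,\sigma\to0$. Conversely, optimal weights give $\rho=H/(2\sigma^2)$. By Lemma A.1, nearly optimal weights can be taken to be $O(1/n_0)$, and then sampling adds only $O(1/n_0)$ to the mean squared error of a fixed query. The bound is therefore tight when $\sigma^2n_0\to\infty$.

### 4.2 Comparison with Uniform Weights

Uniform weights have maximum load $\sum_jt_j^{-2}$. This is asymptotic to $Gk/n^2$ for evenly spread queries, and to $(1+2\ln G)c$ for the quadratic budget. Dividing by $H$ gives the factor by which the number of queries can be increased, at the same noise and the same worst-case zCDP parameter.

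| Budget | Best possible gain | $G=3$ | $G=10$ | $G\to\infty$ |
|---|---|---|---|---|
| Evenly spread | $2(G-1)/(aG)$ | 1.42 | 1.80 | $2$ |
| Quadratic | $(1+2\ln G)/h(G)$ | 1.49 | 2.02 | $\sim\frac12\ln G$ |

The entry 1.42 corresponds to the many-batch limit of the main experiment in [1]. For evenly spread queries, our weights satisfy $\sum_i\max_jw_{ji}\le1+G$. With a constant $\boldsymbol\delta$, Lemma 4.2 is thus at least as strong as the guarantee in [1], where the corresponding factor is $2G$.

## 5 Related Work

The growing model and its non-uniform privacy accounting are due to Marchant and Rubinstein [1], building on the static transfer theorems of [2–4]. Cummings et al. [9] study private query release on growing databases. Woodworth et al. [8] answer unlimited queries by buying geometrically larger fresh samples. Gribelyuk et al. [7] achieve the static sample complexity $\tilde O(\sqrt k/\alpha+1/\alpha^2)$. They reweight points to correct bias, whereas we reweight to balance leakage. None of these works determines the cost of growth relative to static data.

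Our attack follows Hardt and Ullman [5] and Steinke and Ullman [6]. From them we take the encrypted queries, the removal of accused users, the constant test queries and the derivative identity. The arcsine bias distribution is due to Tardos [10]. The constant 2 is familiar from the non-adaptive fingerprinting capacity of Huang and Moulin [11], whose arcsine integral we use. Scores normalized to the coalition's strategy appear in [12]. Laarhoven [13] proves optimality among sequential schemes with a fixed codebook. These results concern a coalition that is present from the start. The vector scores, and their interpretation as a weighting, are what allow us to handle a growing sample.

The response in Theorem 3.2 is close to the interleaving attack in fingerprinting [11] and to Blanc's subsampling mechanism [14]. Its analysis uses leave-one-out comparisons, as in Feldman and Steinke [15], and per-point accounting, as in Feldman and Zrnic [16]. The exponential potential is the usual one from online load balancing.

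Theorem 4.3 refines the fingerprinting method for privacy [18], using the integration by parts behind the van Trees inequality. Nikolov and Tang [19] prove near-optimality of Gaussian mechanisms for unbiased mean estimation. Weighted means are also used for heterogeneous privacy in one dimension [20]. The comparison $H_{\rm stat}\le H\le4H_{\rm stat}$ parallels Muckenhoupt's criterion for weighted Hardy inequalities [21].

## 6 Conclusion

The load of a schedule determines the limit of nontrivial accuracy on growing data, and it determines the best zCDP mechanism at small error. In both cases growth costs at most a factor of 4 in queries, and this factor is sharp.

Our threshold for unrestricted mechanisms takes $n_0\to\infty$ and then $\eta\to0$, with $G$ fixed. Like the unconditional static lower bound, it uses a high-dimensional domain. We do not determine the price of growth for unrestricted mechanisms at small error, where bias correction as in [7] may change the answer.

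## Appendix A. Proofs for Section 3

Put $B=\ln(1/\eta)$. In A.2 and A.3, asymptotic notation refers to $n_0\to\infty$ with $\gamma,\beta,G,\eta$ fixed. It is uniform in everything else. We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

### A.1 Properties of the Load

**Lemma A.1.**

*(i) Let $w(x,s)$ be measurable, with $w(x,\cdot)$ a probability density on $[0,t_{\lceil x\rceil}]$ for each $x\in(0,k]$. Then $H(\mathbf t)\le\operatorname{ess\,sup}_s\int_0^kw(x,s)^2dx$.*

*(ii) If $t'_j\le\lambda t_j$ for all $j$, then $H(\mathbf t)\le\lambda^2H(\mathbf t')$.*

*(iii) If $\delta\in(0,1)$ and $m=\lfloor\delta n_0\rfloor\ge1$, some weighting has entries at most $1/m$ and loads at most $H(\mathbf t)/(1-\delta)^2$.*

*Proof.* For (i), set $w_{ji}=\int_{j-1}^j\int_{i-1}^iw(x,s)\,ds\,dx$ and apply Jensen's inequality. For (ii), take an optimal weighting $w'$ of $\mathbf t'$ and apply (i) to $w(x,s)=\lambda w'_{\lceil x\rceil,\lceil\lambda s\rceil}$.

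For (iii), round each $t_j$ down to a multiple of $m$. By (ii), this multiplies $H$ by at most $(1-\delta)^{-2}$. Now average an optimal weighting of the rounded schedule over consecutive blocks of $m$ points. The entries become at most $1/m$, and by convexity the maximum load does not increase. ∎

*Proof of Lemma 3.3.* The queries with $t_j\le t$ place a total load of at least $K(t)/t$ on $t$ points. Hence $H\ge H_{\rm stat}$.

For the upper bound, write $S=H_{\rm stat}$, so that $\sqrt{x/S}\le t_{\lceil x\rceil}$. Take $w(x,s)=2Ss/x$ for $0\le s\le\sqrt{x/S}$. Lemma A.1(i) gives
$$H\le\sup_{s>0}\int_{Ss^2}^\infty\frac{4S^2s^2}{x^2}\,dx=4S .$$

**A certificate for the load.** The budgets in (a) and (b) have the form $K(t)=\lfloor AK_0(t/n_0)\rfloor$, where $A\to\infty$ and $K_0$ is the distribution function of a finite measure on $[1,G]$. Suppose that $f\ge1$ is integrable on $(0,G)$, that $F(t)=\int_0^tf$, and that
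$$f(s)^2\int_{[s,G]}F^{-2}\,dK_0=h\quad\text{for almost every }s\in(0,G).\tag{2}$$
We claim that $H\sim hA/n_0^2$.

Let $\tau(x)=\min\{t:AK_0(t)\ge x\}$, and note that $n_0\tau(x)\le t_{\lceil x\rceil}$. Apply Lemma A.1(i) to
$$w(x,s)=\frac{f(s/n_0)}{n_0F(\tau(x))},\qquad0<s<n_0\tau(x).\tag{3}$$
The map $\tau$ sends Lebesgue measure on $(0,AK_0(G)]$ to $A\,dK_0$. So (2) gives $H\le hA/n_0^2$.

Conversely, take an optimal weighting $w$. The function $u_j(s)=n_0w_{j,\lceil n_0s\rceil}$ is a density on $[0,t_j/n_0]$. By Cauchy–Schwarz,
$$n_0^2H\int_0^G\frac{ds}{f}\ \ge\ \sum_j\int\frac{u_j^2}{f}\,ds\ \ge\ \sum_j\frac1{F(t_j/n_0)}\ \sim\ A\int\frac{dK_0}{F}.$$
Dividing (2) by $f(s)$ and integrating gives $\int dK_0/F=h\int_0^Gds/f$. This proves the claim.

We construct $F$ through its inverse $\phi:[0,u^*]\to[0,G]$, taking $\phi(u)=u$ on $[0,1]$. Condition (2) becomes
$$h\,\phi'(u)^2=\int_{[\phi(u),G]}F^{-2}\,dK_0.\tag{4}$$

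**Part (a).** Here $A=cn_0^2$ and $K_0(t)=t^2$, with an atom of mass 1 at $t=1$. Let $h=h(G)$. For $u\ge1$, solve
$$h\phi''=-\phi/u^2,\qquad\phi(1)=1,\qquad\phi'(1+)=\sqrt{1-1/h}.$$
The function $z=u\phi'/\phi$ satisfies
$$\frac{dz}{d\ln u}=-(z^2-z+1/h)\le\frac14-\frac1h<0,\qquad\frac{d\ln\phi}{d\ln u}=z .$$
So $\phi'$ first vanishes at a finite point $u^*$, and $\phi(u^*)=G$ by (1). Before that point, $0<\phi'\le1$.

For $u>1$, the right side of (4) is $\int_u^{u^*}2\phi(v)\phi'(v)v^{-2}dv=h\phi'(u)^2$. For $u<1$, it is $1+h\phi'(1+)^2=h$. Thus (4) holds.

**Part (b).** Here $A=k$ and $K_0(t)=(t-1)/(G-1)$. Let $u^*=1/(1-a)$ and set $\phi'(u)=1-(1-1/u)/a$ on $[1,u^*]$. Then $\phi'$ decreases from 1 to 0, and $\phi(u^*)=-\ln(1-a)/a=G$. Since $\phi''=-1/(au^2)$, equation (4) holds with $h=a/(2(G-1))$.

Finally, the weights obtained from (3) satisfy
$$\sum_i\max_jw_{ji}\le\int_0^G\frac{f(s)\,ds}{F(\max\{1,s\})}=1+\ln u^* .$$
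In case (b) this equals $1+Ga\le1+G$, as used in Section 4.2. ∎

### A.2 Proof of Theorem 3.1

Choose $\delta\in(0,1/6)$ with $2(1+\delta)^8/(1-6\delta)^2<2+\gamma$.

**Reduction to phases.** Let $m=\lfloor\delta n_0\rfloor$ and $b=\lceil n/m\rceil\le3G/\delta$. Round each $t_j$ up to a multiple of $m$, and replace $n$ by $bm$. *Phase $\ell$* consists of the $k_\ell$ queries now scheduled at round $\ell m$. Delete every phase with $k_\ell<m^2$.

Both changes preserve answerability, since a mechanism can ignore extra data and an analyst can ask fewer queries. Under uniform weights, each deleted phase has load at most 1. By Lemma A.1(ii), the new schedule therefore satisfies
$$H\ge\frac{(2+\gamma)B}{(1+\delta)^2}-\frac{3G}\delta>\frac{(r+1)^2}{(1-6\delta)^2},\qquad r:=(1+\delta)^3\sqrt{2B},\tag{5}$$
once $\eta$ is small. We attack this schedule. Each of its phases has $k_\ell=\Omega(n^2)$ queries.

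**The distribution.** Let $N=\lceil3n/\eta\rceil$ and $\mathcal X=[N]\times\{0,1\}^k$. Fix any mechanism on this domain. Give each *user* $u\in[N]$ an independent uniform pad $z_u\in\{0,1\}^k$, and let $\mathcal P$ be uniform on the pairs $(u,z_u)$. Write $X_i=(U_i,z_{U_i})$ and $\mathcal U_j=\{U_1,\dots,U_{t_j}\}$. Probabilities below include the choice of pads.

**The analyst.** Define $\varphi_0\in(0,\pi/2)$ by $\sin^2(\varphi_0/2)=\delta^2/n$, and let $I=[\varphi_0,\pi-\varphi_0]$. Set $p(\varphi)=\sin^2(\varphi/2)$ on $I$, with $p=0$ below $I$ and $p=1$ above it.

At step $j$, the analyst draws $\varphi_j$ uniformly from $[0,\pi]$ and sets $p_j=p(\varphi_j)$. It draws independent bits $c_{ju}\sim\mathrm{Ber}(p_j)$ for $u\in[N]$, and asks
$$q_j(u,x)=\begin{cases}0&\text{if }u\text{ has been accused},\\ x_j\oplus z_{uj}\oplus c_{ju}&\text{otherwise.}\end{cases}$$
Let $y_j=\mathbf 1[R_j>1/2]$, and let $\mathcal G_j$ be generated by $(\varphi_l,c_l,y_l)_{l\le j}$. Define
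$$\bar g_j(\varphi)=\Pr(y_j=1\mid\mathcal G_{j-1},\varphi_j=\varphi),\qquad a(g)=\big(g(1-g)+\delta^2\big)^{-1/2},$$
$$\zeta_j=\big(y_j-\bar g_j(\varphi_j)\big)\,a\big(\bar g_j(\varphi_j)\big),\qquad\xi_{ju}=\frac{c_{ju}-p_j}{\sqrt{p_j(1-p_j)}},$$
with $\xi_{ju}=0$ when $\varphi_j\notin I$. The function $\bar g_j$ is determined recursively by the mechanism's description and the observed history. We have
$$|\zeta_j|\le1/\delta,\qquad|\xi_{ju}|\le\sqrt n/\delta,\qquad\mathbb E[\zeta_j^2\mid\mathcal G_{j-1}]\le1 .$$

Each user has a score $S_u\in\mathbb R^b$, initially zero. After a step $j$ in phase $\ell$, the analyst adds $\zeta_j\xi_{ju}/\sqrt{k_\ell}$ to $S_{u\ell}$ for each unaccused $u$. When $\|S_u\|_2\ge r$, user $u$ is accused and its score is frozen. Increments are $O(n^{-1/2})$, so $\|S_u\|_2\le r+1$ throughout.

**What the mechanism sees.** Define $\tilde z_{uj}=z_{uj}$ if $u\in\mathcal U_j$, and $\tilde z_{uj}=z_{uj}\oplus c_{ju}$ otherwise. The array $\tilde z$ is uniform and independent of $(U,\varphi,c)$. Let $\mathcal F_j$ be generated by $U$, $\tilde z$, the mechanism's coins, and $(\varphi_l,c_l)_{l\le j}$. Then $(\varphi_j,c_j)$ is independent of $\mathcal F_{j-1}$.

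The sets $\mathcal U_j$ increase, so the entire pad of every $u\in\mathcal U_j$ is $\mathcal F_{j-1}$-measurable. For $u\notin\mathcal U_j$, the description of $q_j$ involves $c_{ju}$ only through $\tilde z_{uj}$. Let $L_j$ be the set of users in $\mathcal U_j$ who are unaccused before step $j$. By induction, $\mathcal G_j\subseteq\mathcal F_j$, and $y_j$ is an $\mathcal F_{j-1}$-measurable function of $(c_{ju})_{u\in L_j}$.

Let $g_j(\varphi)=\Pr(y_j=1\mid\mathcal F_{j-1},\varphi_j=\varphi)$. This is a polynomial in $p(\varphi)$, and we take $\bar g_j=\mathbb E[g_j\mid\mathcal G_{j-1}]$. On $I$ we have $p'=\sqrt{p(1-p)}$, so differentiating the product measure gives
$$g_j'(\varphi)=\mathbb E\Big[y_j\sum_{u\in L_j}\xi_{ju}\ \Big|\ \mathcal F_{j-1},\varphi_j=\varphi\Big],\qquad|g_j'|\le\sqrt n.\tag{6}$$
A union bound over $L_j$ gives
$$|g_j(\varphi_0)-g_j(0)|\le\delta^2,\qquad|g_j(\pi)-g_j(\pi-\varphi_0)|\le\delta^2.\tag{7}$$
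The inequalities in (6) and (7) also hold for $\bar g_j$.

**Few users are accused.** Let $\mathcal E$ be the event that $\sum_{j\in\text{phase }\ell}\zeta_j^2\le(1+\delta)k_\ell$ for every phase. Chebyshev's inequality for martingales gives $\Pr(\mathcal E)=1-o(1)$.

Choose a finite set $\mathcal V$ of unit vectors such that $\max_{v\in\mathcal V}\langle v,S\rangle\ge\|S\|_2/(1+\delta)$ for all $S\in\mathbb R^b$. Its size can be bounded in terms of $\delta$ and $G$ alone. Fix $v\in\mathcal V$, and condition on user $u$ being outside the sample. For $j$ in phase $\ell$, put $\mu_j=v_\ell\sqrt{2B/k_\ell}$.

Given $\mathcal F_{j-1}$, $\varphi_j$ and $y_j$, the variable $\xi_{ju}$ has mean zero and variance at most 1. Also $|\mu_j\zeta_j\xi_{ju}|=O(n^{-1/2})$. Hence, for large $n$,
$$\exp\sum_{l\le j}\Big(\mu_l\zeta_l\xi_{lu}-\frac{1+\delta}2\mu_l^2\zeta_l^2\Big)$$
is a supermartingale. If $\mathcal E$ holds and $u$ is accused, then for some $v\in\mathcal V$ its exponent reaches
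$$\frac{\sqrt{2B}\,r}{1+\delta}-(1+\delta)^2B=(1+\delta)^2B .$$
By Ville's inequality, this has probability at most $|\mathcal V|\eta^{1+2\delta}$. Apply Markov's inequality to the number of accused users outside the sample, with threshold $\eta N/2$. Since $n\le\eta N/3$, we obtain
$$\Pr(\text{at least }\eta N\text{ users are accused})\le2|\mathcal V|\eta^{2\delta}+o(1).\tag{8}$$

**The sample accumulates score.** Let $D_j=\zeta_j\sum_{u\in L_j}\xi_{ju}$. Let $E_j$ be the indicator that $p_j\in\{0,1\}$ and $y_j\ne p_j$. Write $a_j=a\circ\bar g_j$ on $I$. By (6),
$$\mathbb E[D_j\mid\mathcal F_{j-1}]=\frac1\pi\int_Ia_jg_j'\,d\varphi .$$
We have $a\le1/\delta$ and $\frac1\pi\int_0^1a=1-\frac2\pi\arctan(2\delta)\ge1-2\delta$. Together with (7), this gives
$$\mathbb E[D_j\mid\mathcal G_{j-1}]=\frac1\pi\int_{\bar g_j(\varphi_0)}^{\bar g_j(\pi-\varphi_0)}a(g)\,dg\ \ge\ 1-3\delta-\frac{\bar g_j(0)+1-\bar g_j(\pi)}{\pi\delta}.$$
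The last fraction equals $\mathbb E[E_j\mid\mathcal G_{j-1}]/(\delta\varphi_0)$.

The variable $D_j$ is not $\mathcal G_j$-measurable, so we introduce a proxy that is. Extend $a_j$ linearly on the two end intervals, with $a_j(0)=a_j(\pi)=0$. Put $V_j=-a_j'(\varphi_j)y_j$. By (6) and $\varphi_0\ge2\delta/\sqrt n$, we have $|V_j|=O(\sqrt n)$. Integration by parts gives
$$\mathbb E[V_j-D_j\mid\mathcal F_{j-1}]=\frac{a_j(\varphi_0)\big(g_j(\varphi_0)-g_j(0)\big)+a_j(\pi-\varphi_0)\big(g_j(\pi)-g_j(\pi-\varphi_0)\big)}\pi .$$
By (7), this is at most $\delta$ in absolute value. Consequently,
$$\mathbb E[D_j-V_j\mid\mathcal F_{j-1}]\ge-\delta,\qquad\mathbb E\Big[V_j+\frac{E_j}{\delta\varphi_0}\ \Big|\ \mathcal G_{j-1}\Big]\ge1-4\delta .$$
These two sequences are adapted to $\mathcal F$ and $\mathcal G$ respectively, and their terms have second moments $O(n)$. Apply Chebyshev's inequality to each, with deviation $\delta k_\ell/2$. Since $n/k_\ell=O(1/n)$, with probability $1-o(1)$ every phase satisfies
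$$\sum_{j\in\text{phase }\ell}\Big(D_j+\frac{E_j}{\delta\varphi_0}\Big)\ge(1-6\delta)k_\ell.\tag{9}$$

**The scores form a weighting.** Suppose (9) holds and all $E_j$ vanish. Using the final scores, define $w_{ji}=|S_{U_i,\ell}|/\sqrt{k_\ell}$ for $j$ in phase $\ell$ and $i\le\ell m$, and $w_{ji}=0$ for larger $i$. Then
$$\sum_iw_{ji}\ge\sum_{u\in\mathcal U_j}\frac{S_{u\ell}}{\sqrt{k_\ell}}=\frac1{k_\ell}\sum_{l\in\text{phase }\ell}D_l\ge1-6\delta,\qquad\sum_jw_{ji}^2\le\|S_{U_i}\|_2^2\le(r+1)^2 .$$
Normalizing the rows gives a weighting that contradicts (5). So with probability $1-o(1)$, some $E_j$ equals 1.

If $p_j=0$ at that step, then $q_j(\mathcal P)=0$ and $R_j>1/2$. If $p_j=1$ and fewer than $\eta N$ users are accused, then $q_j(\mathcal P)>1-\eta$ and $R_j\le1/2$. In both cases the error exceeds $1/2-\eta$.

By (8), the mechanism fails with probability at least $1-2|\mathcal V|\eta^{2\delta}-o(1)$. This exceeds $\beta$ for small $\eta$ and large $n_0$. By averaging, the same holds for some fixed choice of pads, which fixes both the distribution and the analyst. ∎

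### A.3 Proof of Theorem 3.2

**Parameters.** Choose $\delta\in(0,1/2)$ so that
$$(1+\delta)^4\Big(\frac{1-\gamma/2}{(1-\delta)^2}+2\delta\Big)+\delta\le1-\delta.\tag{10}$$
Set $\theta=\sin^2(\delta/4)$ and $M=4/\beta$. Choose $\kappa>0$ with $MG^2e^{-\kappa\delta}\le\theta/2$. None of these constants depends on $\eta$. Put $\nu=n^{-1/4}$ and $W_0=n/(MG^2)$.

Let $v$ be the weighting from Lemma A.1(iii), so that $v_{ji}=O(1/n)$. The *allowance* of point $i$ before step $j$ is
$$A_{ji}=\frac12\sum_{l<j}v_{li}^2\le\frac{1-\gamma/2}{(1-\delta)^2}B\le B .$$
Lemma 3.3 also gives $k\le n^2H=O(n^2)$.

**The response function.** For $p\in[0,1]$, let $\bar p=\operatorname{clip}_{[\theta,1-\theta]}(p)$, and define
$$J(p)=\frac1{\bar p(1-\bar p)},\qquad s(p)=2(1+\delta)\arcsin\sqrt{\bar p}-\frac{\delta\pi}2 .$$
The function $J$ is bounded and Lipschitz, with $J\ge4$ and $J(p)p(1-p)\le1$. Also $|s'|\le(1+\delta)\sqrt J$ almost everywhere.

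Define $\chi(s)=\nu e^{s/\nu-1}$ for $s\le\nu$ and $\chi(s)=s$ for $\nu\le s\le\pi/2$. Extend it by $\chi(\pi-s)=\pi-\chi(s)$. Set
$$g(p)=\sin^2\big(\chi(s(p))/2\big)\in(0,1).$$
Then $g(1-p)=1-g(p)$. For $p\le\theta$ we have $s(p)\le-\delta/2$, so
$$g(p)\le e^{-\delta/\nu}\qquad(p\le\theta).\tag{11}$$
Moreover, $0\le\chi'\le\min\{1,\chi/\nu,(\pi-\chi)/\nu\}$. Hence $\ln g$ and $\ln(1-g)$ are $O(1/\nu)$-Lipschitz.

Suppose $|p-p'|=O(1/n)$. Let $Z$ be the likelihood ratio of $\mathrm{Ber}(g(p))$ to $\mathrm{Ber}(g(p'))$. Then $Z=1+O(n^{-3/4})$, and Taylor's theorem gives
$$Z^{1+\delta}=1+(1+\delta)(Z-1)+(2+o(1))\,\delta(1+\delta)(\sqrt Z-1)^2 .$$
The quantity $\mathbb E_{p'}(\sqrt Z-1)^2$ is the squared distance between two unit vectors at angle $|\chi(s(p))-\chi(s(p'))|/2$. It is therefore at most $(s(p)-s(p'))^2/4$. It follows that
$$\mathbb E_pZ^\delta=\mathbb E_{p'}Z^{1+\delta}\le1+(1+o(1))\,\delta(1+\delta)^3\,\frac{J(p)(p-p')^2}2.\tag{12}$$

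**The mechanism.** Each point has an *exposure* $e_{ji}$, starting from $e_{1i}=0$. The $j$-th query is answered from the first $t_j$ points, regardless of when it is asked.

1. Put $\lambda_{ji}=\exp(\kappa(e_{ji}-A_{ji})/B)$, and compute
$$W_j=\sum_{i\le t_j}\frac1{\lambda_{ji}},\qquad w_{ji}=\frac{\mathbf 1[i\le t_j]}{\lambda_{ji}W_j},\qquad p_j=\sum_iw_{ji}q_j(X_i).$$
2. Draw $y_j\sim\mathrm{Ber}(g(p_j))$ and return $R_j=\frac12+(2y_j-1)\eta$.
3. Independently, with probability $1/n$, perform an *audit*. Draw independent standard Laplace variables $Y,Y'$ and set
$$\tilde p=\operatorname{clip}_{[0,1]}(p_j+\nu Y),\qquad\tilde W=\max\{W_0,W_j+n\nu Y'\}.$$
Update $e_{j+1,i}=e_{ji}+n\,C_{ji}(\tilde p,\tilde W)$, where
$$C_{ji}(p,W)=\mathbf 1[i\le t_j]\,\frac{J(p)(q_j(X_i)-p)^2}{2\lambda_{ji}^2W^2}.$$
If there is no audit, the exposures are unchanged.

Fix $\mathcal P$. By conditioning on the analyst's coins and adding dummy queries, we may assume that the analyst is deterministic and asks $k$ queries. Let $T$ record the bits $y_j$, the audit times and the audit outcomes $(\tilde p,\tilde W)$. Let $\mathcal F_j$ be generated by the dataset and the first $j$ steps of $T$.

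The purpose of the audits is that **$e_{ji}$ is a function of $X_i$ and the first $j-1$ steps of $T$ alone.**

**The weights remain balanced.** Let $\Phi_j=\sum_{i\le n}\lambda_{ji}$, so that $\Phi_1=n$. Call step $j$ *regular* if $\Phi_l\le Mn$ for all $l\le j$. This event belongs to $\mathcal F_{j-1}$. At a regular step, Cauchy–Schwarz gives $W_j\ge t_j^2/\Phi_j\ge W_0$. Since $\lambda_{ji}\ge e^{-\kappa}$,
$$w_{ji}\le\frac{MG^2}{n\lambda_{ji}}\le\frac{MG^2e^\kappa}n.\tag{13}$$

Write $c_{ji}=C_{ji}(p_j,W_j)$ and $\hat c_{ji}=e_{j+1,i}-e_{ji}$. The function $n^2C_{ji}$ is uniformly bounded and Lipschitz in $(p,W/n)$ for $p\in[0,1]$ and $W\ge W_0$. At regular steps, therefore,
$$0\le\hat c_{ji}=O(1/n),\qquad\mathbb E[\hat c_{ji}\mid\mathcal F_{j-1}]=c_{ji}+O(\nu n^{-2}),\qquad\mathbb E[\hat c_{ji}^2\mid\mathcal F_{j-1}]=O(n^{-3}).\tag{14}$$
A variable in $[0,1]$ with mean $p$ has variance at most $p(1-p)$. Thus
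$$\sum_i\lambda_{ji}c_{ji}=\frac{J(p_j)}{2W_j}\sum_iw_{ji}(q_j(X_i)-p_j)^2\le\frac1{2W_j}\le\frac12\sum_i\lambda_{ji}v_{ji}^2 ,$$
where the last step is Cauchy–Schwarz applied to $\sum_{i\le t_j}v_{ji}=1$.

Now expand $\lambda_{j+1,i}=\lambda_{ji}\exp\big(\kappa(\hat c_{ji}-v_{ji}^2/2)/B\big)$ using (14). At regular steps we get
$$\mathbb E[\Phi_{j+1}\mid\mathcal F_{j-1}]\le\big(1+O(\nu n^{-2})\big)\Phi_j .$$
Since $k=O(n^2)$, Ville's inequality for the stopped process gives
$$\Pr(\text{some step is irregular})\le\beta/4+o(1).\tag{15}$$

**Exposure controls leakage.** Let $\Pr^{-i}$ be the law of $(X,T)$ when point $i$ is omitted from the sums defining $W_j$ and $p_j$. Under this law, $T$ is independent of $X_i$. Let $Z_{ji}$ be the likelihood ratio of step $j$ under the real law against $\Pr^{-i}$, given $\mathcal F_{j-1}$. Put $\Lambda_{ji}=\sum_{l\le j}\ln Z_{li}$.

Given the same history, the exposures of all other points agree under the two laws. Omitting $i$ therefore changes $W_j$ by at most $e^\kappa$, and changes $p_j$ by
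$$\frac{w_{ji}}{1-w_{ji}}\,|q_j(X_i)-p_j| .$$
At a regular step, (12) bounds the contribution of $y_j$. An audit outcome has likelihood ratio $1+O(n^{-3/4})$, with mean 1 under $\Pr^{-i}$. Its $(1+\delta)$-th moment under that law is thus $1+O(n^{-3/2})$. Audits occur with probability $1/n$, so for large $n$,
$$\mathbb E[Z_{ji}^\delta\mid\mathcal F_{j-1}]\le\exp\big(\delta(1+\delta)^4c_{ji}+O(n^{-5/2})\big).$$

By Ville's inequality, except with probability $\eta^{\delta^2}+o(1)$, every regular step satisfies
$$\Lambda_{ji}\le(1+\delta)^4\sum_{l\le j}c_{li}+\delta B .$$
By (14) and Doob's $L^2$ maximal inequality, except with probability $o(1)$, every regular step satisfies $\sum_{l\le j}c_{li}\le e_{ji}+\delta B$. Call $i$ *typical* if both statements hold. For typical $i$ and regular $j$, (10) gives
$$e_{ji}\le A_{ji}+\delta B\quad\Longrightarrow\quad\Lambda_{ji}\le(1-\delta)B.\tag{16}$$

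**Accuracy.** The error at step $j$ exceeds $1/2-\eta$ exactly when $y_j=1$ and $q_j(\mathcal P)<2\eta$, or $y_j=0$ and $q_j(\mathcal P)>1-2\eta$. Let $j^*$ be the first such step. Let $f=q_{j^*}$ in the first case and $f=1-q_{j^*}$ in the second. If there is no such step, put $j^*=k$ and $f=0$.

Then $j^*$ is a stopping time for $T$, the function $f$ is determined by $T$ up to that time, and $f(\mathcal P)<2\eta$. Changing measure at $j^*$ gives
$$\mathbb E\big[f(X_i)\mathbf 1[\Lambda_{j^*i}\le(1-\delta)B]\big]\le e^{(1-\delta)B}\,\mathbb E^{-i}f(X_i)\le2\eta^\delta.\tag{17}$$

By (11) and symmetry, outside an event of probability $ke^{-\delta/\nu}=o(1)$, a failure implies $\sum_iw_{j^*i}f(X_i)\ge\theta$. Suppose this holds and all steps are regular. By (13), the points with $e_{j^*i}>A_{j^*i}+\delta B$ have total weight at most $MG^2e^{-\kappa\delta}\le\theta/2$. Applying (13) and (16) to the remaining points yields
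$$\frac{MG^2e^\kappa}n\sum_i\Big(f(X_i)\mathbf 1[\Lambda_{j^*i}\le(1-\delta)B]+\mathbf 1[i\text{ is not typical}]\Big)\ge\frac\theta2 .$$
Markov's inequality, (15) and (17) now bound the failure probability by
$$\frac\beta4+\frac{2MG^2e^\kappa}\theta\big(2\eta^\delta+\eta^{\delta^2}\big)+o(1).$$
This is less than $\beta$ when $\eta$ is small and $n_0$ is then taken large. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

We follow the posterior argument of [1, 4]. Let $\Pi$ be the transcript and put $m_j=\mathbb E[\hat q_j\mid\Pi]$. For every $j$,
$$|R_j-m_j|\le\alpha+\Pr\big(\max_l|R_l-\hat q_l|>\alpha\ \big|\ \Pi\big).$$
By Markov's inequality, the right side exceeds $\alpha+d$ with probability at most $\beta/d$.

Let $E$ be the event that $|m_j-q_j(\mathcal P)|>e^\epsilon-1+c\Delta$ for some $j$. On $E$, let $j^*$ be the first such index, and choose $f\in\{q_{j^*},1-q_{j^*}\}$ so that the deviation is positive. For each $x$, the quantity $\mathbf 1_Ew_{j^*i}f(x)$ is a function of $\Pi$ with values in $[0,\max_jw_{ji}]$. Comparing with a run in which $X_i$ is replaced by an independent copy gives
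$$\mathbb E[\mathbf 1_Ew_{j^*i}f(X_i)]\le e^\epsilon\,\mathbb E[\mathbf 1_Ew_{j^*i}f(\mathcal P)]+\boldsymbol\delta(i)\max_jw_{ji}.$$
Sum over $i$ and subtract $\mathbb E[\mathbf 1_Ef(\mathcal P)]$. If $\Pr(E)>0$, we obtain
$$(e^\epsilon-1+c\Delta)\Pr(E)<(e^\epsilon-1)\Pr(E)+\Delta ,$$
so $\Pr(E)\le1/c$. The triangle inequality and a union bound finish the proof. ∎

### B.2 Proof of Theorem 4.3

The sharp constant comes from comparing antipodal points of a cube.

**Lemma B.1.** *Let $\xi$ be uniform on $\{\pm1\}^k$, and let $Y$ have conditional law $P_\xi$. Suppose every ordered pair of these laws satisfies the zCDP inequality with parameter $\rho\le1/64$. Then*
$$\mathbb E\,\big\|\mathbb E[\xi\mid Y]\big\|_2^2\le\frac\rho2\big(1+O(\sqrt\rho)\big),$$
*where the implied constant is absolute.*

*Proof.* The case $\rho=0$ is immediate. Otherwise let $\bar P=\mathbb E_\xi P_\xi$ and $L_\xi=dP_\xi/d\bar P$. We have $\mathbb E[\xi_j\mid Y]=\frac12\mathbb E_\xi[\xi_j(L_\xi-L_{-\xi})(Y)]$. By Bessel's inequality,
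$$\mathbb E\,\|\mathbb E[\xi\mid Y]\|_2^2\le\tfrac14\,\mathbb E_\xi\mathbb E_{\bar P}(L_\xi-L_{-\xi})^2 .$$
Fix $\xi$, and write $Q=P_{-\xi}$, $L=L_{-\xi}$ and $Z=dP_\xi/dQ$. Then
$$\mathbb E_{\bar P}(L_\xi-L_{-\xi})^2=\mathbb E_Q[(Z-1)^2L]\le\mathbb E_Q(Z-1)^2+\sqrt{\mathbb E_Q(Z-1)^4\;\mathbb E_Q(L-1)^2}.\tag{18}$$

The zCDP inequality of order 2 gives $\mathbb E_Q(Z-1)^2\le e^{2\rho}-1$. The inequality of order 3, with convexity of $x\mapsto x^{-2}$, gives $\mathbb E_QL^2\le e^{6\rho}$. Since $\mathbb E_QL\ge1$, we get $\mathbb E_Q(L-1)^2=O(\rho)$.

Applying zCDP in both directions gives $\mathbb E_QZ^{\pm1/\sqrt\rho}\le e^2$. Hence $\mathbb E_Qe^{|\ln Z|/\sqrt\rho}\le2e^2$. As $|Z-1|\le|\ln Z|\,e^{|\ln Z|}$ and $4\sqrt\rho\le1/2$, it follows that $\mathbb E_Q(Z-1)^4=O(\rho^2)$. The right side of (18) is therefore at most $2\rho+O(\rho^{3/2})$. ∎

*Proof of Theorem 4.3.* Put $a=\sqrt\gamma$. Draw $p_1,\dots,p_k$ independently from the density
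$$\psi(x)=\frac1a\cos^2\frac{\pi(x-1/2)}{2a},\qquad|x-1/2|\le a .$$
This density vanishes at its endpoints and satisfies $\int(\psi')^2/\psi=\pi^2/a^2$. Let $\mathcal P=\prod_j\mathrm{Ber}(p_j)$, and define the influence of point $i$ on answer $j$ by
$$d_{ji}=\mathbb E_p\Big[\mathbb E[R_j\mid p,X_{ij}=1]-\mathbb E[R_j\mid p,X_{ij}=0]\Big].$$
For $i>t_j$ the point has not yet arrived, so $d_{ji}=0$.

**Accuracy bounds the row sums.** Differentiating the product measure, integrating by parts and applying Cauchy–Schwarz gives
$$\sum_id_{ji}=\mathbb E\,\frac{\partial}{\partial p_j}\mathbb E[R_j\mid p]=1-\mathbb E\Big[(R_j-p_j)\frac{\psi'(p_j)}{\psi(p_j)}\Big]\ge1-\frac{\pi\sigma_j}a\ge1-\pi\sqrt\gamma.\tag{19}$$

**Privacy bounds the columns.** Fix $i$, and let $\nu_j=1-|2p_j-1|\ge1-2a$. Generate $X_i$ from independent uniform signs $\xi_j$ and independent bits $F_j\sim\mathrm{Ber}(\nu_j)$. Set $X_{ij}=(1+\xi_j)/2$ if $F_j=1$, and $X_{ij}=\mathbf 1[p_j>1/2]$ otherwise. This gives the correct distribution, and
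$$d_{ji}=2\,\mathbb E\big[(R_j-p_j)\xi_j/\nu_j\big].$$
Let $m_j=\mathbb E[\xi_j\mid p,F,X_{-i},\Pi]$, where $X_{-i}$ denotes the other points. Conditioning on these variables and applying Cauchy–Schwarz gives
$$|d_{ji}|\le\frac{2\sigma_j\sqrt{\mathbb Em_j^2}}{1-2a}.$$
Given $(p,F,X_{-i})$, the vector $\xi$ is uniform and affects only point $i$. So Lemma B.1 applies with $\rho=\boldsymbol\rho(i)$, and
$$\sum_j\frac{d_{ji}^2}{2\sigma_j^2}\le\frac{2\,\mathbb E\|m\|_2^2}{(1-2a)^2}\le\big(1+O(\sqrt\gamma)\big)\boldsymbol\rho(i).\tag{20}$$

Finally, set $w_{ji}=|d_{ji}|/\sum_l|d_{jl}|$. This is a weighting of the schedule. By (19) and (20), it satisfies $\boldsymbol\rho_w(i)\le(1+O(\sqrt\gamma))\boldsymbol\rho(i)$ for every $i$. ∎
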